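# On the cost of confidence in PAC learning against a fixed distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $d/\epsilon$ examples, where $d\ge 1$, suffice to learn a class to accuracy $\epsilon$ with probability $1/2$ against a known distribution. For small $\epsilon$ and all $\delta\le 1/2$, we prove that the number of examples needed for accuracy $2\epsilon$ with probability $1-\delta$ is, in the worst case over such classes,

$$\Theta\left(\frac1\epsilon\left(\log\frac1\delta+\min\left\{d\log\frac1\delta,\ \ d+\sqrt{d\,\log\frac1\delta\,\log\frac1\epsilon}\right\}\right)\right).$$

This can exceed the familiar bound $d/\epsilon+(1/\epsilon)\log(1/\delta)$ by a factor of order $\sqrt{\log(1/\epsilon)}$, and by no more. That factor is attained by a subclass of halfspaces against a mixture of two Gaussians. We also prove that the worst-case number of examples needed for expected error $2\epsilon$ is $\Theta\big((d/\epsilon)\log(2+d^{-1}\log(1/\epsilon))\big)$.

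## 1 Introduction

In the fixed-distribution version [BI91] of Valiant's PAC model [Val84], a learner knows a class $F$ of $\{0,1\}$-valued functions and a distribution $D$ on their domain. It sees independent draws from $D$, labeled by an unknown $f\in F$. With probability at least $1-\delta$, it must produce a hypothesis that disagrees with $f$ on a set of measure less than $\epsilon$. Write $m(F,D,\epsilon,\delta)$ for the number of examples this takes. (Section 2 gives the details.) Throughout the paper,

$$L=\ln\frac1\epsilon,\qquad t=\ln\frac1\delta .$$

Long [Lon95] showed that homogeneous halfspaces in $\mathbf R^d$ require $\Omega((d+t)/\epsilon)$ examples against the uniform distribution. His proof treats the two terms separately. The first is a lower bound for $\delta=1/2$. The second comes from a pair of targets at distance $2\epsilon$, and applies whenever $F$ has *continuous hard pairs*, that is, pairs at every distance. For any such class, the most that this method can deliver is

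$$\Omega\left(m(F,D,\epsilon,1/2)+\frac t\epsilon\right). \tag{1}$$

In the best understood cases, (1) is the right answer. It is tight for homogeneous halfspaces against the uniform distribution [Lon03] and against isotropic log-concave distributions [BL13]. Its distribution-free analogue is tight as well [EHKV89, Han16]. Upper bounds in terms of doubling dimension or local entropy [BLL09, Zhi17] also have this additive form, although their first term need not match $m(F,D,\epsilon,1/2)$.

We ask how far (1) can be from the truth. Suppose that $m(F,D,\epsilon,1/2)\le d/\epsilon$, where $d\geq1$ is now just a parameter. Two general upper bounds are classical, both for accuracy $O(\epsilon)$. Running the learner on independent samples and validating the results [Sch90, HKLW91] uses $O(dt/\epsilon)$ examples. Passing through the covering numbers of [BI91] uses $O(d/\epsilon^2+t/\epsilon)$. The better of the two can exceed (1) by a factor of order $1/\epsilon$.

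We show that the worst case is

$$\Phi(d,\epsilon,\delta)=\frac1\epsilon\Big(t+\min\big\{dt,\ d+\sqrt{dtL}\big\}\Big). \tag{2}$$

For each integer $d\ge1$ we construct one class, with continuous hard pairs, whose sample complexity against the uniform distribution on an interval is $\Theta(\Phi(d,\epsilon,\delta))$ for all small $\epsilon$ and all $\delta\le1/2$ (Theorem 1). Conversely, for every class and distribution with $m(F,D,\epsilon,1/2)\le d/\epsilon$, accuracy $2\epsilon$ and confidence $1-\delta$ can be reached with $O(\Phi(d,\epsilon,\delta))$ examples (Theorem 8).

Thus, allowing a factor of two in accuracy, confidence costs only a constant factor as long as $t\le d/L$, and (1) is never off by more than $O(\sqrt L)$. It can be off by $\Omega(\sqrt L)$ when $t=d\ge\sqrt L$. The same gap occurs in high dimension for the homogeneous halfspaces whose normals make a prescribed angle with an axis, against a mixture of two Gaussians; here the angle and the mixture depend on $\epsilon$ (Theorem 14).

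Long also pointed out a related difficulty. Opper and Haussler [OH91] had calculated, by the replica method, the optimal *expected* error for halfspaces. Even granting their calculation, it was unclear how to obtain a PAC lower bound from it, because the conversion in [EHKV89] depends on a special distribution [Lon95, footnote 1]. We determine what such a conversion costs for a general class. If $m(F,D,\epsilon,1/2)\le d/\epsilon$, then

$$O\left(\frac d\epsilon\,\ln\Big(2+\frac Ld\Big)\right) \tag{3}$$

examples give expected error $2\epsilon$. For each integer $d$ and each small $\epsilon$, some such class needs this many (Theorem 12). So only a constant factor is lost when $d\ge L$, while a factor of order $\log\log(1/\epsilon)$ can be lost when $d$ is constant.

The lower bounds use the fact that a label of probability $\alpha$ carries about $\log(1/\alpha)$ bits. We take a hard instance in the style of [EHKV89] and encode its target a second time, in rare positive examples. A few of these reveal the target, so learning is usually fast. But since so few are expected, the chance of seeing none is relatively large, and the learner must then solve the hard instance.

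For the upper bound, we run the given learner on random subsamples of a larger sample. In each subsample, about a $2\epsilon$ fraction of the examples is replaced by fresh points with guessed labels. The analysis rests on a reverse hypercontractive inequality for this operation. The reduction needs only to run the learner and to sample from $D$. It may use exponentially many runs, and we make no claim about computation time.

Several ingredients have precedents. Producing candidates by guessing labels goes back to [BI91]; see also [HKLM22]. The subsampling resembles bagging [Bre96]. Encoding a secret in part of the target is a common device in separation results, for example [Fel09], and information-theoretic PAC lower bounds are developed in [GH98]. The closest technical work concerns reverse hypercontractivity [Bor82, MOS13], which Liu, van Handel and Verdú [LHV19] used in place of the blowing-up lemma [AGK76] to prove converses in information theory. For resampling at rate $\epsilon$, the general inequality of [MOS13] shifts the exponent of the norm by $O(\epsilon)$. By also averaging over $2q$ independent points in each coordinate, we obtain a shift of order $q/\log(1/\epsilon)$, at the price of a factor $e^{-O(\epsilon)}$ per coordinate. This is what allows the upper bound to meet the lower bound. To our knowledge, neither direction of (2) or (3) has appeared before.

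## 2 Definitions

Let $D$ be a probability distribution on $X$, and let $F$ be a set of measurable functions from $X$ to $\{0,1\}$. Put $\rho_D(f,g)=\mathbf{Pr}_{x\sim D}(f(x)\ne g(x))$. When $f$ is the target, $\rho_D(h,f)$ is the *error* of $h$.

A *learner* maps a labeled sample and an independent random seed to a hypothesis, which need not lie in $F$. We assume that its prediction is jointly measurable in the sample, the seed and the test point. The learners of [Lon95] have no seed. If $D$ has no atoms, as in all our constructions, one extra example can serve as the seed.

Define

- $m(F,D,\epsilon,\delta)$ to be the least $n$ such that some learner, given $n$ examples of any $f\in F$, has error at least $\epsilon$ with probability at most $\delta$, and
- $\overline m(F,D,\epsilon)$ to be the least $n$ such that some learner, given $n$ examples of any $f\in F$, has expected error at most $\epsilon$.

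Following [Lon95], $F$ has *continuous hard pairs* with respect to $D$ if $\rho_D$ takes every value in $(0,1)$ on $F\times F$.

Let $U$ be the uniform distribution on $[0,1)$. The *thresholds* are the indicator functions of the intervals $[0,a)$, for $0\le a\le1$. Every class that contains them has continuous hard pairs with respect to $U$.

All constants hidden by asymptotic notation are absolute. "Sufficiently small" means smaller than an absolute constant.

## 3 The lower bound

Our main result is the following.

**Theorem 1** *For each integer $d\ge1$ there is a class $F_d$, having continuous hard pairs with respect to $U$, such that for all sufficiently small $\epsilon$ and all $0<\delta\le1/2$,*

$$m(F_d,U,\epsilon,\delta)=\Theta(\Phi(d,\epsilon,\delta)).$$

*In particular, $m(F_d,U,\epsilon,1/2)=\Theta(d/\epsilon)$.*

### 3.1 Two standard lemmas

The first lemma is the hard pair argument, in a form where the pair may depend on the sample points.

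**Lemma 2** *Let $\vec x\sim D^n$, and let $f,f'$ be random members of $F$. Suppose that $f$ is independent of $\vec x$, and that $(f,f')$ and $(f',f)$ have the same conditional distribution given $\vec x$. Let $E$ be the event that $f$ and $f'$ agree on $\vec x$ and $\rho_D(f,f')\ge2\epsilon$. Then for every learner using $n$ examples, there is a target on which its error is at least $\epsilon$ with probability at least $\mathbf{Pr}(E)/2$.*

**Proof:** Run the learner on both targets, with the same points and seed. On $E$ the two hypotheses coincide, so at least one of the runs has error at least $\epsilon$. The two runs are equally likely to do so. Hence the run on $f$ does so with probability at least $\mathbf{Pr}(E)/2$. Since $f$ is independent of $\vec x$, the same holds for some fixed value of $f$. □

The second is a bound for penalized validation, in the manner of [BC91].

**Lemma 3** *Given hypotheses $h_1,h_2,\dots$ and $n$ fresh examples of a target $f$, one can select a member $\hat h$ of the sequence so that the following holds for each fixed $J$. For $0<\delta<1$, with probability at least $1-\delta$,*

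$$\rho_D(\hat h,f)\le\frac32\rho_D(h_J,f)+\frac6n\ln\frac{4J}\delta .$$

*Moreover, $\mathbf E\,\rho_D(\hat h,f)\le\frac32\rho_D(h_J,f)+\frac6n\ln(2J)$.*

**Proof:** Let $e_j$ be the error of $h_j$, let $M_j$ be its number of mistakes on the sample, and let $\lambda=\ln(3/2)$. Select the first index $i$ minimizing $\lambda M_i+\ln(i(i+1))$. Put

$$Y=\sum_{j\ge1}\frac{\exp(ne_j/3-\lambda M_j)}{j(j+1)},\qquad Y'=\exp(\lambda M_J-ne_J/2).$$

Since $\mathbf Ee^{-\lambda M_j}=(1-e_j/3)^n$ and $\mathbf Ee^{\lambda M_J}=(1+e_J/2)^n$, both $Y$ and $Y'$ have expectation at most $1$. By the choice of $i$,

$$\frac{ne_i}3\le\ln Y+\lambda M_i+\ln(i(i+1))\le\ln Y+\ln Y'+\frac{ne_J}2+2\ln(2J).$$

The first claim follows by applying Markov's inequality to $Y$ and $Y'$, and the second by Jensen's inequality. □

### 3.2 The class

**Definition 4** *Choose integers $\ell\ge32$ and $k\ge1$, reals $0<\alpha\le\gamma\le1/64$, and an interval $I\subseteq[1/2,1)$ of length $2^\ell\alpha$, called the* key interval. *Let $\mathbb F$ be the field with $2^\ell$ elements, and identify $\mathbb F^k$ with $\{0,1\}^{k\ell}$. Divide $[0,\gamma)$ into $k\ell$ equal cells. Divide $I$ into equal cells indexed by the pairs $(a,b)\in\mathbb F^k\times\mathbb F$. For $z\in\mathbb F^k$, define $f_z$ as follows.*

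- *On the $i$th cell of $[0,\gamma)$, it equals the $i$th bit of $z$.*
- *On the cell $(a,b)$ of $I$, it equals $1$ if $\sum_j a_jz_j=b$, and $0$ otherwise.*
- *Everywhere else, it equals $0$.*

*The* keyed class *$G(\ell,k,\gamma,\alpha)$ is $\{f_z:z\in\mathbb F^k\}$.*

Each $f_z$ is positive on a subset of $I$ of measure exactly $\alpha$. Its whole positive set therefore has measure at most $2\gamma$.

Let $F_d$ consist of the thresholds together with the keyed classes

$$G\big(\ell,\ k,\ 4^{-\ell},\ 4^{-\ell}k/d\big),$$

where $\ell\ge32$ and $k$ ranges over the powers of two with $1\le k\le d$. Their key intervals have total length at most $\sum_{\ell\ge32}2\cdot2^{-\ell}<1/4$. We place them disjointly in $[1/2,3/4)$.

### 3.3 The $d/\epsilon$ term

**Lemma 5** *Let $d\ge1$ and $0<\epsilon<1$. Let $F$ consist of the thresholds and countably many keyed classes with disjoint key intervals. If each of these keyed classes satisfies $\gamma<\epsilon/4$ or $k/\alpha\le4d/\epsilon$, then $m(F,U,\epsilon,1/2)=O(d/\epsilon)$. In particular, this holds for $F_d$.*

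**Proof:** Draw $n=\lceil32d/\epsilon\rceil$ examples and form two hypotheses. Let $h_1$ be the threshold at the largest positive example, or the zero function if there is none. To form $h_2$, read each positive example in a key cell $(a,b)$ as the equation $\sum_ja_jz_j=b$. If these examples all lie in one key interval and their equations have a unique solution, let $h_2$ be the corresponding member of that keyed class. Otherwise let $h_2=0$.

We claim that, with probability at least $3/4$, one of $h_1,h_2$ has error less than $\epsilon/2$. If the target is a threshold, $h_1$ fails with probability at most $(1-\epsilon/2)^n\le1/4$.

If the target lies in a keyed class, then $h_2$ is either the target or zero. When $\gamma<\epsilon/4$, both have error less than $\epsilon/2$. So suppose that $k/\alpha\le4d/\epsilon$. Each example supplies an equation with probability $\alpha$, and its coefficient vector is then uniform on $\mathbb F^k$. Until the system has rank $k$, each example therefore raises the rank with probability at least $\alpha/2$. The expected time to reach rank $k$ is at most $2k/\alpha\le n/4$, and the claim follows from Markov's inequality.

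Now apply Lemma 3 to the sequence $h_1,h_2,h_2,\dots$, with $\delta=1/4$ and $O(1/\epsilon)$ further examples. With probability at least $1/2$ overall, the selected hypothesis has error less than $3\epsilon/4+\epsilon/4$.

Finally, each keyed class in $F_d$ has $k/\alpha=d/\gamma$, so it satisfies one of the two conditions. □

**Lemma 6** *For $G=G(\ell,k,\gamma,\alpha)$, we have $m(G,U,\gamma/8,1/2)>k/(32\gamma)$.*

**Proof:** Let $n\le k/(32\gamma)$, and choose $z$ uniformly. We measure entropy in nats. The label of a given point has entropy $\ln2$ if the point is in $[0,\gamma)$, at most $2^{-\ell}(1+\ell\ln2)$ if it is in the key interval, and zero otherwise. The points are independent of $z$, so the mutual information between $z$ and the sample is at most

$$n\big(\gamma\ln2+\alpha(1+\ell\ln2)\big)\le n\gamma\ell\le k\ell/32 .$$

Fix a hypothesis $h$, and let $\hat z$ list its majority values on the cells of $[0,\gamma)$. If $\rho_U(h,f_z)<\gamma/8$, then $z$ and $\hat z$ differ in fewer than $k\ell/4$ bits. By Hoeffding's inequality, this holds for at most an $e^{-k\ell/8}$ fraction of all $z$. Fano's inequality now bounds the probability that a learner has error less than $\gamma/8$ by

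$$\frac{k\ell/32+\ln2}{k\ell/8}\le\frac14+\frac{\ln 2}{4}<\frac12 .\qquad\square$$

### 3.4 The mixed term

The next lemma says that the key fails to help with probability $e^{-O(\alpha n)}$, however many bits it would have revealed.

**Lemma 7** *Suppose that $n\gamma\le k\ell/4$. For every learner using $n$ examples, there is a target in $G(\ell,k,\gamma,\alpha)$ on which its error is at least $\gamma/4$ with probability at least $\frac14e^{-3\alpha n}$.*

**Proof:** Choose $z$ uniformly and $\vec x\sim U^n$ independently. Obtain $z'$ from $z$ by flipping every bit whose cell in $[0,\gamma)$ contains no sample point. Given $\vec x$, the pairs $(z,z')$ and $(z',z)$ have the same distribution.

By Markov's inequality, with probability at least $1/2$ at most $k\ell/2$ points fall in $[0,\gamma)$. In that case $\rho_U(f_z,f_{z'})\ge\gamma/2$.

Condition on $z$, on which points fall in $[0,\gamma)$, and on their positions. This determines $z'$, and $f_z$ agrees with $f_{z'}$ on those points. The other points are independent and uniform on $[\gamma,1)$, where the two functions differ on a set of length at most $2\alpha$. So the two functions agree on all of $\vec x$ with conditional probability at least

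$$\left(1-\frac{2\alpha}{1-\gamma}\right)^n\ge e^{-3\alpha n}.$$

Now apply Lemma 2. □

**Proof of Theorem 1:** Choose $\ell$ so that $\gamma=4^{-\ell}$ satisfies $8\epsilon\le\gamma<32\epsilon$. Since $\epsilon$ is sufficiently small, $\ell\ge L/2\ge32$. Let $n=m(F_d,U,\epsilon,\delta)$.

Lemma 6, with $k$ the largest power of two not exceeding $d$, gives

$$n=\Omega(d/\epsilon). \tag{4}$$

This proves the lower bound when $t<3$, so assume $t\ge3$. As in [Lon95, Theorem 8], two thresholds at distance $2\epsilon$ give $\delta\ge\frac12(1-2\epsilon)^n$, and hence

$$n=\Omega(t/\epsilon). \tag{5}$$

Now let $k\le d$ be any power of two, and apply Lemma 7 with $\alpha=\gamma k/d$. Either $n\gamma>k\ell/4$, or $3n\gamma k/d\ge t-\ln4\ge t/2$. In both cases

$$n\ge\frac1{256\,\epsilon}\min\left\{kL,\ \frac{dt}k\right\}. \tag{6}$$

Let $k^*=\sqrt{dt/L}$. There are three cases.

- If $k^*<1$, then (6) with $k=1$ gives $n=\Omega(dt/\epsilon)$.
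- If $1\le k^*\le d$, then (6) with $k^*/2<k\le k^*$ gives $n=\Omega(\sqrt{dtL}/\epsilon)$.
- If $k^*>d$, then $t>\sqrt{dtL}$, and (5) gives $n=\Omega(\sqrt{dtL}/\epsilon)$.

Together with (4) and (5), each case yields $n=\Omega(\Phi(d,\epsilon,\delta))$.

For the matching upper bound, apply Lemma 5 at accuracy $\epsilon/2$, and then Theorem 8 below. Changing $d$ and $\epsilon$ by constant factors changes $\Phi$ by at most a constant factor. □

## 4 The upper bound

No class pays more for confidence than $F_d$ does.

**Theorem 8** *Choose any $F$ and $D$, and reals $d\ge1$, $0<\epsilon\le1/4$ and $0<\delta\le1/2$. If $m(F,D,\epsilon,1/2)\le d/\epsilon$, then*

$$m(F,D,2\epsilon,\delta)=O(\Phi(d,\epsilon,\delta)).$$

### 4.1 A reverse hypercontractive inequality

Fix $0<\epsilon\le1/4$ and put $s=1/(32L)$. For a nonnegative random variable $g$ and a real $r\ne0$, write $\|g\|_r=(\mathbf Eg^r)^{1/r}$. This quantity is nondecreasing in $g$ for either sign of $r$.

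The main step is that averaging two independent copies turns the exponent $s$ into $-s$.

**Lemma 9** *If $u$ and $u'$ are independent and identically distributed in $[\epsilon,1/\epsilon]$, then*

$$\mathbf E\left[\Big(\frac{u+u'}2\Big)^{-s}\right]\le\frac1{\mathbf E[u^s]} .$$

**Proof:** Let $\kappa=\epsilon^{-2s}=e^{1/16}$, $v=u^s/\mathbf E[u^s]$ and $v'=(u')^s/\mathbf E[u^s]$. Then $v$ and $v'$ have mean $1$, and $v$, $v'$ and $v/v'$ all lie in $[1/\kappa,\kappa]$. We must show that $\mathbf E(1/P)\le1$, where

$$P=\left(\frac{v^{1/s}+(v')^{1/s}}2\right)^{s}.$$

Put $a=(v+v')/2$, $b=(v-v')/2$ and $\zeta=b/a$. Then $|\zeta|\le(\kappa-1)/(\kappa+1)\le1/32$. Since $1/s\ge4$, the power mean inequality gives

$$P\ge\left(\frac{v^4+(v')^4}2\right)^{1/4}\ge a\,(1+6\zeta^2)^{1/4}.$$

For $y\ge0$ we have $(1+y)^{-1/4}\le1-y/4+5y^2/32$. Hence $(1+6\zeta^2)^{-1/4}\le1-1.4\,\zeta^2$. Since $\kappa a^3\le e^{1/4}<1.4$,

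$$\frac1P\le\frac1a-\frac{1.4\,b^2}{a^3}\le\frac1a-\kappa b^2 .$$

Next,

$$\frac1a=2-a+\frac{(a-1)^2}a\le2-a+\kappa(a-1)^2,$$

and $(a-1)^2-b^2=(v-1)(v'-1)$. Therefore

$$\frac1P\le2-a+\kappa(v-1)(v'-1).$$

By independence, the right-hand side has expectation $1$. □

Fix an integer $q\ge1$. For a bounded measurable $g:X\to[0,\infty)$, define a function $Tg$ on $X^{2q}$ by

$$Tg(x_1,\dots,x_{2q})=\frac{1-2\epsilon}{2q}\sum_{j=1}^{2q}g(x_j)+\epsilon\,\mathbf E_Dg .$$

For $g$ on $X^m$, let $T^{\otimes m}g$ be the result of applying $T$ in every coordinate. It is a function of an array of points with $2q$ rows and $m$ columns. All norms below are taken with respect to products of $D$.

**Lemma 10** *For every bounded measurable $g:X^m\to[0,\infty)$,*

$$\|T^{\otimes m}g\|_{-qs}\ge e^{-6\epsilon m}\,\|g\|_s .$$

**Proof:** First let $m=1$. The claim is trivial if $\mathbf Eg=0$, so by scaling assume $\mathbf Eg=1$. Let $u=\min\{\max\{g,\epsilon\},1/\epsilon\}$, and let $\bar u$ be the average of $u(x_1),\dots,u(x_{2q})$. Since $u\le g+\epsilon$,

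$$Tg\ge(1-2\epsilon)\,\bar u\ge e^{-4\epsilon}\,\bar u. \tag{7}$$

Group the $2q$ points into $q$ pairs. Then $\bar u$ is at least the geometric mean of the $q$ pair averages, which are independent. Lemma 9 gives $\mathbf E[\bar u^{-qs}]\le(\mathbf E[u^s])^{-q}$, that is,

$$\|\bar u\|_{-qs}\ge\|u\|_s. \tag{8}$$

We also have $g^s\le u^s+s\epsilon^{1-s}g$ pointwise. This is clear where $g\le1/\epsilon$, and elsewhere it follows from the tangent to the concave function $y^s$ at $y=1/\epsilon$. Taking expectations and using $\mathbf E[u^s]\ge\epsilon^s$,

$$\mathbf E[g^s]\le(1+s\epsilon^{1-2s})\,\mathbf E[u^s]\le e^{2s\epsilon}\,\mathbf E[u^s].$$

So $\|u\|_s\ge e^{-2\epsilon}\|g\|_s$. With (7) and (8), this proves the case $m=1$.

For $m>1$ we use the usual tensorization argument. Fix the last $m-1$ columns of the array. Then $T^{\otimes(m-1)}$ acts on the last $m-1$ arguments of $g$ by integration against a finite positive measure $\nu$. Take the norm with exponent $-qs$ of $T^{\otimes m}g$ over the first column only. By the case $m=1$ and the reverse Minkowski inequality for $0<s<1$, it is at least

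$$e^{-6\epsilon}\left\|\int g(\cdot,y)\,d\nu(y)\right\|_s\ge e^{-6\epsilon}\int\|g(\cdot,y)\|_s\,d\nu(y)=e^{-6\epsilon}\,T^{\otimes(m-1)}\tilde g,$$

where $\tilde g(y)=\|g(\cdot,y)\|_s$. Now take the norm over the remaining columns. The claim follows by induction, since $\|\tilde g\|_s=\|g\|_s$. □

### 4.2 The learner

Let $m=\lfloor d/\epsilon\rfloor$, and call a hypothesis *good* if its error is less than $\epsilon$. Let $A$ be a learner that, from $m$ examples of any target in $F$, produces a good hypothesis with probability at least $1/2$.

Draw $2qm$ labeled examples, and arrange them in $2q$ rows and $m$ columns. A *hybrid* is a sample of length $m$ whose entries are generated independently, given the array, as follows.

- With probability $1-2\epsilon$, entry $i$ is a uniformly chosen example from column $i$.
- With probability $2\epsilon$, it is a fresh point from $D$, labeled by a fair coin.

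Since $D$ is known, hybrids require no further labeled examples.

Let $h_1,\dots,h_{2q}$ be the outputs of $A$ on the rows, and let $h_{2q+1},h_{2q+2},\dots$ be its outputs on independent hybrids. All runs use independent seeds. Our learner selects from this sequence by Lemma 3, using $n$ further examples. (Because of the penalty in that lemma, only finitely many of the runs need be carried out.)

Fix a target. Let $p$ be the conditional probability, given the array, that a run on a hybrid is good. Let $J$ be the index of the first good hypothesis in the sequence.

**Lemma 11** *For every $y>0$,*

$$\mathbf{Pr}\left(\ln\frac1p>6d+23L+\frac{32Ly}q\right)\le e^{-y}.$$

**Proof:** For $\vec x\in X^m$, let $g(\vec x)$ be the probability that $A$ is good when it receives $\vec x$ with the correct labels. Counting only the hybrids in which every guessed label is correct shows that $p\ge T^{\otimes m}g$.

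Since $0\le g\le1$, we have $\mathbf E[g^s]\ge\mathbf Eg\ge1/2$. Thus $\|g\|_s\ge2^{-32L}\ge e^{-23L}$, and Lemma 10 gives

$$\mathbf E[p^{-qs}]\le e^{qs(6d+23L)}.$$

Apply Markov's inequality, noting that $1/(qs)=32L/q$. □

**Proof of Theorem 8:** Suppose that $J\le J_0$ with probability at least $1-2\delta/3$, for some number $J_0$. Apply Lemma 3, conditionally on the sequence, with failure probability $\delta/3$ and $n=\lceil(12/\epsilon)\ln(12J_0/\delta)\rceil$. The selected hypothesis then has error less than $2\epsilon$ with probability at least $1-\delta$. Hence

$$m(F,D,2\epsilon,\delta)=O\left(\frac{qd+t+\ln J_0}\epsilon\right). \tag{9}$$

We use (9) in two ways. First, all $2q$ rows fail with probability at most $4^{-q}$. Taking $q=\lceil\log_4(3/\delta)\rceil$ and $J_0=2q$ gives the classical bound

$$m(F,D,2\epsilon,\delta)=O(dt/\epsilon). \tag{10}$$

Second, let $q$ be arbitrary, and put $y=\ln(3/\delta)$ and $Z_0=6d+23L+32Ly/q$. By Lemma 11, $p\ge e^{-Z_0}$ with probability at least $1-\delta/3$. Given such an array, the first $\lceil ye^{Z_0}\rceil$ hybrids all fail with probability at most $\delta/3$. So we may take $J_0=2q+\lceil ye^{Z_0}\rceil$, which gives

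$$m(F,D,2\epsilon,\delta)=O\left(\frac1\epsilon\Big(qd+t+L+\frac{tL}q\Big)\right). \tag{11}$$

If $L\ge dt$, the minimum in (2) equals $dt$, and (10) suffices. If $L<dt$, then $L\le\sqrt{dtL}$, and (11) with $q=\lceil\sqrt{tL/d}\rceil$ gives $O((d+t+\sqrt{dtL})/\epsilon)$. Taking the better of this bound and (10) proves the theorem. □

## 5 Expected error

Let $\Psi(d,\epsilon)=(d/\epsilon)\ln(2+L/d)$.

**Theorem 12**

*(a) Choose any $F$ and $D$, and reals $d\ge1$ and $0<\epsilon\le1/4$. If $m(F,D,\epsilon,1/2)\le d/\epsilon$, then $\overline m(F,D,2\epsilon)=O(\Psi(d,\epsilon))$.*

*(b) For each integer $d\ge1$ and each sufficiently small $\epsilon$, there is a class $F$, having continuous hard pairs with respect to $U$, such that $m(F,U,\epsilon,1/2)=\Theta(d/\epsilon)$ and $\overline m(F,U,2\epsilon)=\Omega(\Psi(d,\epsilon))$.*

**Proof:** (a) Use the learner of Section 4.2 with $q=\lceil\log_2(2+L/d)\rceil$. Let $B$ be the event that all the rows fail, so that $\mathbf{Pr}(B)\le4^{-q}$. Let $H$ be the number of hybrids up to and including the first good one. Then $2J\le6q$ outside $B$, and $2J\le6qH$ on $B$.

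Given the array and the runs on its rows, $H$ has mean $1/p$. By Jensen's inequality and then the Cauchy–Schwarz inequality,

$$\mathbf E\ln(2J)\le\ln(6q)+\mathbf E\left[1_B\ln\frac1p\right]\le\ln(6q)+2^{-q}\left(\mathbf E\ln^2\frac1p\right)^{1/2}.$$

Integrating the tail bound of Lemma 11 shows that the square root is $O(d+L)$. Since $2^{-q}(d+L)\le d$, we get $\mathbf E\ln(2J)=O(q+d)$.

By the second part of Lemma 3, $n=O((q+d)/\epsilon)$ validation examples give expected error at most $2\epsilon$. The total number of examples is $O(qd/\epsilon)$, as required.

(b) Let $R=L/d$. If $R<2^{20}$, take $F=F_d$. By Markov's inequality and Theorem 1,

$$\overline m(F,U,2\epsilon)\ge m(F,U,4\epsilon,1/2)=\Omega(d/\epsilon),$$

which suffices.

If $R\ge2^{20}$, obtain $F$ by adding to $F_d$ the keyed class with

$$\ell=\lceil L/2\rceil,\qquad k=1,\qquad\gamma=\epsilon\sqrt R,\qquad\alpha=\epsilon/d .$$

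These parameters are admissible for sufficiently small $\epsilon$, because $\gamma\le\epsilon\sqrt L$. The key interval has length at most $2\sqrt\epsilon$, so it fits in $[3/4,1)$. Since $k/\alpha=d/\epsilon$, Lemma 5 and Theorem 1 give $m(F,U,\epsilon,1/2)=\Theta(d/\epsilon)$.

Suppose that $n$ examples give expected error at most $2\epsilon$. If $n\gamma>\ell/4$, then $n>d\sqrt R/(8\epsilon)$. Otherwise Lemma 7 gives $2\epsilon\ge(\gamma/16)e^{-3\alpha n}$, so

$$n\ge\frac d{3\epsilon}\ln\frac{\sqrt R}{32}\ge\frac d{12\epsilon}\ln R .$$

In both cases $n=\Omega(\Psi(d,\epsilon))$. □

Part (a) converts lower bounds on expected error into PAC lower bounds, with no assumption on the class or the distribution.

**Corollary 13** *There is an absolute constant $C$ such that, for all $F$ and $D$ and all $0<\epsilon\le1/4$, if $\overline m(F,D,2\epsilon)\ge CL/\epsilon$ then*

$$m(F,D,\epsilon,1/2)=\Omega(\overline m(F,D,2\epsilon)).$$

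**Proof:** We may assume that the left-hand side is finite. Theorem 12(a), with $d=\max\{L,\ \epsilon\, m(F,D,\epsilon,1/2)\}$, gives $\overline m(F,D,2\epsilon)\le C'd/\epsilon$ for an absolute constant $C'$. If $C>C'$, the hypothesis rules out $d=L$. □

## 6 An example with halfspaces

In the last example, geometry takes the place of the linear equations. A Gaussian point that lands in a halfspace far from the origin says a good deal about the normal vector.

Given a dimension $N$ and a sufficiently small $\epsilon$, put $\gamma=256\epsilon$ and $\alpha=\epsilon/\sqrt L$. Let $\tau$ be the number that a standard normal variable exceeds with probability $\alpha$. The usual lower bound on the normal tail shows that $\tau\ge\sqrt L$.

Let $D$ be the distribution of $(x,c)\in\mathbf R^{N+1}$, where $x$ is a standard Gaussian vector in $\mathbf R^N$ and, independently, $c=0$ with probability $\gamma$ and $c=1$ otherwise. Let $F$ consist of the homogeneous halfspaces $f_w$, for unit vectors $w\in\mathbf R^N$, given by

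$$f_w(x,c)=1\iff w\cdot x-\tau c\ge0 .$$

If the angle between $w$ and $w'$ is $\theta$, then

$$\gamma\theta/\pi\le\rho_D(f_w,f_{w'})\le\gamma\theta/\pi+2\alpha. \tag{12}$$

**Theorem 14** *Let $\epsilon$ be sufficiently small, let $N\ge L$, and let $\delta=\exp(-N/\sqrt L)$. For the class and distribution just defined,*

$$m(F,D,\epsilon,1/2)+\frac1\epsilon\ln\frac1\delta=O\left(\frac N{\epsilon\sqrt L}\right),\qquad\text{but}\qquad m(F,D,2\epsilon,\delta)>\frac N{512\,\epsilon}.$$

**Proof:** For the upper bound, let $k=\lceil2^{18}N/L\rceil$. In an infinite stream of examples, let $\bar x$ be the average of $x$ over the first $k$ positive examples with $c=1$. Then $\bar x=\mu w+\xi$, where $\mu\ge\tau$ and $\xi$ is a centered Gaussian vector orthogonal to $w$, with $\mathbf E|\xi|^2\le N/k$. With probability at least $3/4$, the angle between $\bar x$ and $w$ is at most

$$\frac{|\xi|}\tau\le2\sqrt{\frac N{kL}}\le\frac1{256}.$$

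By (12), the hypothesis $f_{\bar x/|\bar x|}$ then has error at most $\epsilon/\pi+2\epsilon/\sqrt L<\epsilon$.

The expected wait for these $k$ examples is at most $2k/\alpha$, so with probability at least $3/4$ they occur among the first $\lceil8k/\alpha\rceil$. Since $N\ge L$, this number is $O(N/(\epsilon\sqrt L))$. The term $(1/\epsilon)\ln(1/\delta)$ equals $N/(\epsilon\sqrt L)$.

For the lower bound, let $n\le N/(512\epsilon)=N/(2\gamma)$. Draw $n$ points from $D$, and choose $w$ uniformly from the unit sphere. The points with $c=0$ partition the sphere into cells, according to the labels that they receive. Choose $w'$ uniformly from the cell containing $w$. Given the points, $(w,w')$ and $(w',w)$ have the same distribution.

With probability at least $1/2$, at most $N$ points have $c=0$, and then there are at most $2^N$ cells. In that case, with probability at least $1/2$, the cell of $w$ has normalized measure at least $2^{-N-1}$. By the estimate in the proof of [Lon95, Lemma 6], a cap of angular radius $\theta\le\pi/4$ has measure at most $(2\theta)^{N-1}$. For $\theta=1/16$ and $N\ge3$, this is at most $2^{-N-2}$. So with probability at least $1/8$ overall, the angle between $w$ and $w'$ exceeds $1/16$. By (12), $\rho_D(f_w,f_{w'})\ge4\epsilon$ when this happens.

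Condition on the values of $c$, the points with $c=0$, and the pair $w,w'$. The remaining vectors $x$ are still independent standard Gaussians. All the corresponding points are negative under both targets with probability at least $(1-2\alpha)^n\ge e^{-3\alpha n}$. By Lemma 2, every learner has, on some target, error at least $2\epsilon$ with probability at least

$$\frac1{16}e^{-3\alpha n}\ge\frac1{16}\exp\left(-\frac{3N}{512\sqrt L}\right)>\delta .$$

The last step uses $N/\sqrt L\ge\sqrt L\ge3$. □

We do not know whether the bound of Theorem 8 can be attained by a reduction that runs the given learner only polynomially many times.
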